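# Learning with Multiple Correct Answers – The Price of Labels under Mistake-Known Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning with multiple correct answers under mistake-known feedback, where the learner sees one valid label and is told whether its own prediction was valid. For a class of dimension $d$, Pour, Mansouri and Ben-David proved a regret bound of $O(\sqrt{d|\mathcal Y|T\log T})$. We ask when the number of labels $|\mathcal Y|$ can be removed from this bound. Against an adaptive adversary we prove a lower bound of $\Omega(\min\{T,\sqrt{d|\mathcal Y|T}\})$, which is tight up to a factor $\sqrt{\log T}$ at every horizon. In particular, there is a class of dimension one whose regret is sublinear against oblivious adversaries and linear against adaptive ones. For every finite class $\mathcal H$, on the other hand, we give a learner with regret $O(\sqrt{T\log|\mathcal H|})$ for any number of labels. This bound is nearly tight against adaptive adversaries even at dimension one.

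## 1 Introduction

A prompt given to a language model usually has many good answers, and producing any one of them is a success. Pour, Mansouri and Ben-David [PMB26] model this with hypotheses $h:\mathcal X\to2^{\mathcal Y}$ that list the valid answers to each instance. They compare three kinds of online supervision:

- *mistake-unknown feedback* shows one valid label;
- *mistake-known feedback* also reports whether the prediction was valid;
- *set-valued feedback* shows all valid labels.

The optimal realizable mistake bounds in these models are given by dimensions $\mathrm{LDU}\ge\mathrm{LDK}\ge\mathrm{LDS}$. In the agnostic setting, [PMB26] show that the first model can force linear regret and that the last admits regret $O(\sqrt{\mathrm{LDS}(\mathcal H)T\log T})$. For mistake-known feedback they obtain

$$O\Big(\sqrt{\mathrm{LDK}(\mathcal H)\,|\mathcal Y|\,T\log T}\Big).\tag{1.1}$$

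The lower bound they record is $\Omega(\sqrt{\mathrm{LDK}(\mathcal H)T})$, inherited from single-label classes.

The factor $|\mathcal Y|$ matters for the motivating application. The number of possible answers is exponential in their length, and (1.1) says nothing unless $T>|\mathcal Y|$. The usual bandit lower bound does not explain this factor, because here a correct label is revealed in every round and a hypothesis earns credit only by matching the entire set of correct labels.

**Our Contributions.** We show how far (1.1) can be improved when the adversary may react to the learner's past predictions.

- **The dependence on the label set.** For all $d,T\ge1$ and $k\ge5$, the worst regret of a class with $\mathrm{LDK}\le d$ and $k$ labels is of order $\min\{T,\sqrt{dkT}\}$, up to a factor $O(\sqrt{\log T})$ (Theorem 2 and Proposition 1). *Even a class that is learnable with one mistake can have linear regret until $T$ is of order $|\mathcal Y|$.* Linear regret also occurs with $\mathrm{LDU}\le2$ (Theorem 1), so none of the three dimensions gives a sublinear bound free of $|\mathcal Y|$.

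- **Oblivious versus adaptive learnability.** Over countably many labels, a single class of dimension one has regret $O(T^{2/3})$ against oblivious adversaries and $\Omega(T)$ against adaptive ones (Corollary 1).

- **Finite classes.** Every finite class has regret at most $5\sqrt{T\ln|\mathcal H|}$ against either kind of adversary (Theorem 3). *In terms of $|\mathcal H|$, one label and one bit give the same worst-case rate as the whole set of correct labels.* Against adaptive adversaries, classes of dimension one already match this bound up to $O(\sqrt{\log T})$ (Theorem 4).

**Remark.** The protocol of [PMB26] is a sequential game, but their definition of regret takes a supremum over fixed sequences, so their adversary is oblivious. Theorem 3 applies to that definition as it stands. Our lower bounds use adaptivity. Proposition 1 shows that (1.1) remains true for adaptive adversaries, and Proposition 2 shows that Theorems 2 and 4 would be false for oblivious ones.

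### 1.1 Related Works

The closest work is [PMB26], which builds on the study of demonstrations by Joshi et al. [J+26] and of set-valued feedback by Raman, Subedi and Tewari [RST24]. Shao et al. [SFLT26] consider an online model with one revealed label and no mistake bit. Hanneke et al. [HMP+26] develop the PAC theory of multiple correct answers. We know of no published lower bound for mistake-known regret that grows with $|\mathcal Y|$ at fixed dimension.

For single-label classes with full information, regret does not depend on the number of labels [HMR+23], and the optimal rate is $\Theta(\sqrt{dT})$ [AB26]. With only a mistake bit, finite single-label classes have worst-case regret $\tilde\Theta(\min\{|\mathcal H|+\sqrt T,\sqrt{|\mathcal Y|T\log|\mathcal H|}\})$ [ECK+24]. Thus Theorem 3 needs the revealed label. By the linear lower bound of [PMB26], it also needs the bit.

Adaptive adversaries have been used in bandit lower bounds before. Filmus et al. [FHMM24] find a gap of order $|\mathcal Y|$ between adaptive and oblivious mistake bounds, and Chase, Ito and Mehalel [CIM25] use adaptivity in their tight bound for bandits with expert advice. Our separation is similar in spirit to the failure of random sampling on adaptive streams [BY20].

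The learner in Theorem 3 samples from a log-optimal distribution, whose optimality condition is classical in portfolio theory [CT06]. Choosing a sampling distribution to control variance follows [DHK+11], and the optimistic bonus follows EXP3.P [ACFS02]. The new point is that the same optimality condition, applied to the revealed label, pays for the bonus.

## 2 Learning Setup

Let $\mathcal H$ be a class of functions $\mathcal X\to2^{\mathcal Y}$. The label set $\mathcal Y$ is finite unless stated otherwise. In round $t\in[T]$ the adversary fixes an instance $x_t$, a set $S_t\subseteq\mathcal Y$ and a label $y_t\in S_t$. The learner $\mathcal A$ sees $x_t$ and makes a possibly random prediction $\hat y_t$. It then observes $y_t$ and the bit $r_t=\mathbb 1[\hat y_t\in S_t]$.

An *oblivious* adversary fixes all triples $(x_t,y_t,S_t)$ in advance. An *adaptive* adversary may choose the triple of round $t$ using $\hat y_1,\dots,\hat y_{t-1}$ and its own randomness. It sees neither $\hat y_t$ nor the learner's random seed.

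**Definition 1 (Mistake-Known Regret).** Define the scores
$$\mathrm{sc}(\mathcal A)=\sum_{t=1}^Tr_t,\qquad \mathrm{sc}(h)=\sum_{t=1}^T\mathbb 1[h(x_t)=S_t].$$
The regret of $\mathcal A$ is $\mathbb E[\max_{h\in\mathcal H}\mathrm{sc}(h)-\mathrm{sc}(\mathcal A)]$. Its minimax values against oblivious and adaptive adversaries are denoted by $\mathrm R^{\mathrm{ob}}(T,\mathcal H)$ and $\mathrm R^{\mathrm{ad}}(T,\mathcal H)$.

### 2.1 A Comparison Between the Two Adversaries

The quantity $\mathrm R^{\mathrm{ob}}$ is the minimax regret of [PMB26], written with successes in place of mistakes. Clearly $\mathrm R^{\mathrm{ob}}\le\mathrm R^{\mathrm{ad}}$. Both compare the learner with the best hypothesis on the sequence that actually occurred. The maximum is inside the expectation, and no counterfactual sequence is involved.

**Claim 1.** *If no hypothesis takes the value $\emptyset$, then $\mathrm R^{\mathrm{ad}}(T,\mathcal H)$ is non-decreasing in $T$.*

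*Proof.* After $T_0$ rounds, the adversary picks a hypothesis $h$ of maximal score and plays $S_t=h(x_t)$ from then on. ∎

## 3 Combinatorial Parameters

A sequence is *realizable* if some $h\in\mathcal H$ has $h(x_t)=S_t$ for all $t$. We use the three dimensions only through the following result.

**Fact 1 ([PMB26]; the last inequality uses [J+26]).** *Each of $\mathrm{LDS}(\mathcal H)$, $\mathrm{LDK}(\mathcal H)$ and $\mathrm{LDU}(\mathcal H)$ is the least $d$ such that some deterministic learner, given the corresponding feedback, makes at most $d$ mistakes on every realizable sequence. Moreover, $\mathrm{LDS}(\mathcal H)\le\mathrm{LDK}(\mathcal H)\le\mathrm{LDU}(\mathcal H)\le\log_2|\mathcal H|$.*

**Definition 2 ($d$-Rule).** A *$d$-rule* for $\mathcal H$ is a map $F$ for which the following learner makes at most $d$ mistakes on every realizable sequence: predict $F(\sigma,x_t)$, where $\sigma$ lists the pairs $(x_s,y_s)$ from the rounds of its earlier mistakes.

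A class has a $d$-rule exactly when $\mathrm{LDK}(\mathcal H)\le d$. One direction is immediate from Fact 1. For the other, run an optimal learner and undo every round in which it is correct. The remaining rounds form a realizable sequence on which it always errs, so there are at most $d$ of them.

The next two upper bounds use standard arguments, which are given in Appendix A.

**Proposition 1.** *If $\mathrm{LDK}(\mathcal H)\le d$ and $1\le d\le T$, then*
$$\mathrm R^{\mathrm{ad}}(T,\mathcal H)\le d+2\sqrt{3d|\mathcal Y|T\ln(eT/d)}.$$

**Proposition 2.** *If $\mathcal H$ has a $1$-rule and $\mathcal Y$ is finite or countable, then $\mathrm R^{\mathrm{ob}}(T,\mathcal H)=O(T^{2/3})$, with a universal constant.*

## 4 Lower Bounds for Agnostic Online Learning

Our constructions share one mechanism. In the realizable game, a mistake identifies a *key*, a label that the learner can rely on afterwards. This keeps the dimension small. In the agnostic game, the revealed label is random and says nothing about which keys work. If the learner finds a key, or spends too long testing it, the adversary withdraws that key. The best hypothesis is chosen at the end, and it gives up only the rounds that would have identified a withdrawn key.

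### 4.1 A First Example: Two Mistakes and Linear Regret

We begin with a class that is easy in the realizable setting even without the mistake bit.

**Theorem 1.** *For every $T$ there is a finite class $\mathcal H$ with $|\mathcal Y|=O(T)$ and $\mathrm{LDU}(\mathcal H)\le2$ such that $\mathrm R^{\mathrm{ad}}(T,\mathcal H)\ge T/24$.*

The adversary plants a random set of rounds of density $p$. A hypothesis can be correct on most of these rounds. The learner must guess a pair of planted rounds, which happens with probability at most $p^2$.

*Proof.* Let $\mathcal X=[T]$. Let $\mathcal Y$ be the disjoint union of the keys $[T]$, a set $J$ of $48$ *decoys*, and a set $Z$ of $96T$ further labels. The class consists of all $h$ for which there are $I\subseteq[T]$ and $z\in Z$ such that

- $h(x)=\{z\}$ for $x\notin I$;
- $h(x)\cap Z=\{z\}$ and $h(x)\supseteq I\setminus\{x\}$ for $x\in I$.

**The dimension.** Predict arbitrarily in the first round, and let $(s,y)$ be the instance and label it reveals. Once a label of $Z$ has been revealed, predict it forever, which is always correct. Until then we know that $s\in I$. Predict $y$ on the instance $s$ and the key $s$ on every other instance. This is correct on $I$, and any instance outside $I$ reveals $z$. There are at most two mistakes, so $\mathrm{LDU}(\mathcal H)\le2$.

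**The adversary.** Draw $z$ uniformly from $Z$. Let $G_1\subseteq[T]$ contain each element independently with probability $p=1/6$. In round $t$, set $x_t=t$, draw $y_t$ uniformly from $J$, and let
$$S_t=\begin{cases}\{y_t,z\}\cup(G_t\setminus\{t\})&\text{if }t\in G_t,\\ \{y_t\}&\text{otherwise.}\end{cases}$$
Call round $t$ a *hit* if $\hat y_t$ is a key in $S_t$. After a hit set $G_{t+1}=G_t\setminus\{t,\hat y_t\}$, and otherwise set $G_{t+1}=G_t$.

Let $U$ be the number of hits and $I=G_{T+1}$. The function equal to $S_t$ at each $t\in I$ and to $\{z\}$ elsewhere belongs to $\mathcal H$. The regret is therefore at least $\mathbb E\Delta$, where
$$\Delta=|G_1|-2U-\mathrm{sc}(\mathcal A)\in[-T,T].$$

**The learner.** Consider the modified game in which $z$ is left out of every $S_t$. The two games have the same transcript until $z$ is predicted. In the modified game the predictions are independent of $z$, so this happens with probability at most $T/|Z|=1/96$. The modification thus changes $\mathbb E\Delta$ by at most $T/48$.

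In the modified game, condition on the learner's seed and on the transcript before round $t$. This determines $\hat y_t$ and the set of removed elements. A hit requires that $\hat y_t$ is a key $s\ne t$, that neither $s$ nor $t$ has been removed, and that $s,t\in G_1$.

Suppose the first two conditions hold. If a value of $G_1$ containing $s$ and $t$ is consistent with the transcript, it stays consistent when either or both are deleted. Indeed, earlier hits involve only removed elements, and earlier mistakes remain mistakes. So the conditional probability that $s,t\in G_1$ is at most $p^2$, and $\mathbb EU\le p^2T$.

A predicted decoy is correct with probability $1/48$. In the original game we conclude that
$$\mathbb E\Delta\ge pT-3p^2T-\frac T{48}-\frac T{48}=\frac T{24}.\qquad∎$$

### 4.2 The Optimal Dependence on the Label Set

**Theorem 2.** *For every $d\ge1$ and $k\ge5$ there is a class $\mathcal H$ with $|\mathcal Y|=k$ and $\mathrm{LDK}(\mathcal H)\le d$ such that, for every $T\ge1$,*
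$$\mathrm R^{\mathrm{ad}}(T,\mathcal H)\ge10^{-5}\min\big\{T,\sqrt{dkT}\big\}.$$

**The class.** The labels are a *default* label $\bot$, the keys $[k-4]$, and a set $J$ of three decoys. An instance is a triple $(b,i,s)\in[d]\times[k-4]\times\mathbb N$. We call $b$ its *block* and $i$ its *tag*. The class consists of all $h$ with nonempty values such that
$$\bot\notin h(b,i,s)\quad\Longrightarrow\quad i\in h(x)\text{ for every instance }x\text{ in block }b.\tag{4.1}$$
In each block, a learner can predict $\bot$ until it errs and then predict the tag of that instance. This is a $d$-rule.

We will show that one block with $n$ keys is as hard as $n$ separate two-armed bandit problems. On tag $j$, a hidden bit decides whether $\bot$ or the key $j$ is slightly better. By (4.1) a good key is good on every tag, so the learner could try to solve one problem and reuse its answer. The adversary prevents this by limiting how often each key can be used. Few keys reach the limit, so the best hypothesis loses little.

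**Lemma 1.** *Let $1\le n\le k-4$, $m\ge1$ and $\tau=nm$. There is an adaptive adversary that plays $\tau$ rounds in a single block and forces regret at least $n\sqrt m/19200$ on every learner.*

*Proof.* Set
$$B=400^2,\qquad \varepsilon=\frac1{6\sqrt{Bm}}=\frac1{2400\sqrt m}.$$
Draw $g\in\{0,1\}^n$ uniformly. Fix a sequence $i_1,\dots,i_\tau$ in which each tag of $[n]$ appears $m$ times, and let $x_t=(b,i_t,t)$. A key $j\in[n]$ is *active* in round $t$ if it has been predicted fewer than $Bm$ times before that round.

In round $t$, independently draw $y_t$ uniformly from $J$ and $U_t$ uniformly from $[0,1]$. The set $S_t$ consists of

- the label $y_t$;
- every active key $j$ with $U_t\le\frac12-\varepsilon(1-g_j)$;
- the label $\bot$, if $U_t\le\frac12-\varepsilon g_{i_t}$.

**The best hypothesis.** Let $R$ be the set of keys in $[n]$ that are predicted at least $Bm$ times in total. Then $|R|\le n/B$. Call round $t$ *kept* if either $U_t\le\frac12-\varepsilon$, or $U_t\le\frac12$ and $i_t\notin R$. Define $h(x_t)=S_t$ on kept rounds and $h(x)=\mathcal Y$ on all other instances.

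We check (4.1). If $\bot\notin h(x_t)$, then round $t$ is kept, $g_{i_t}=1$ and $U_t>\frac12-\varepsilon$. Hence $i_t\notin R$. The key $i_t$ is then always active, and it lies in $S_s$ for every kept round $s$. Thus $h\in\mathcal H$.

Let $N_j$ count the rounds with $i_t=j$ and $\frac12-\varepsilon<U_t\le\frac12$, so that $N_j\sim\mathrm{Bin}(m,\varepsilon)$. The set $R$ may depend on these counts. By Cauchy–Schwarz and $m\varepsilon\ge1/2400$,
$$\mathbb E\sum_{j\in R}N_j\le\sqrt{\frac nB\cdot n(m\varepsilon+m^2\varepsilon^2)}=\varepsilon\tau\sqrt{\frac{1+1/(m\varepsilon)}B}\le\frac{49}{400}\,\varepsilon\tau.$$
It follows that
$$\mathbb E\,\mathrm{sc}(h)\ge\frac\tau2-\frac{\varepsilon\tau}8.\tag{4.2}$$

**The learner.** Call round $t$ *good* if $\hat y_t$ is an active key $j$ with $g_j=1$, or if $\hat y_t=\bot$ and $g_{i_t}=0$. Call every other round *bad*. Given $g$, the past and $\hat y_t$, the prediction is correct with probability $\frac12$ in a good round and at most $\frac12-\varepsilon$ in a bad round. We claim that the expected number of bad rounds is at least $\tau/4$.

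Let $\alpha_j\le Bm$ count the predictions of key $j$ while it is active. Let $\beta_j\le m$ count the predictions of $\bot$ in rounds with tag $j$. Each round is counted in at most one of these numbers, and every uncounted round is bad.

Fix $j$, and condition on the learner's seed and on $(g_i)_{i\ne j}$. Let $P_0$ and $P_1$ be the laws of the transcript $(y_t,r_t)_{t\le\tau}$ when $g_j=0$ and $g_j=1$, with expectations $\mathbb E_0$ and $\mathbb E_1$. The transcript determines the predictions, and hence also which keys are active. Put
$$\nu=\tfrac12\big(\mathbb E_0[\alpha_j+\beta_j]+\mathbb E_1[\alpha_j+\beta_j]\big),\qquad f=\alpha_j-\beta_j.$$

The conditional law of $(y_t,r_t)$ depends on $g_j$ only in rounds counted by $\alpha_j+\beta_j$. In those rounds $r_t$ is independent of $y_t$, with mean $\frac12$ under one law and $\frac12-\varepsilon$ under the other. The chain rule and the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give
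$$\mathrm{KL}(P_0\|P_1)\le\tfrac92\varepsilon^2\,\mathbb E_0[\alpha_j+\beta_j]\le9\varepsilon^2\nu.$$
We also have $f^2\le Bm(\alpha_j+\beta_j)$ and $\sum(\sqrt{P_0}-\sqrt{P_1})^2\le\mathrm{KL}(P_0\|P_1)$. By Cauchy–Schwarz,
$$|\mathbb E_0f-\mathbb E_1f|\le\sqrt{2(\mathbb E_0f^2+\mathbb E_1f^2)\sum\big(\sqrt{P_0}-\sqrt{P_1}\big)^2}\le\sqrt{4Bm\nu\cdot9\varepsilon^2\nu}=\nu.$$
The expected number of bad rounds among those counted by $\alpha_j+\beta_j$ is therefore
$$\tfrac12\mathbb E_0\alpha_j+\tfrac12\mathbb E_1\beta_j=\frac\nu2+\frac{\mathbb E_0f-\mathbb E_1f}4\ge\frac\nu4.$$
Removing the conditioning, summing over $j$ and adding the uncounted rounds proves the claim.

Hence $\mathbb E\,\mathrm{sc}(\mathcal A)\le\tau/2-\varepsilon\tau/4$. Together with (4.2), this gives regret at least $\varepsilon\tau/8=n\sqrt m/19200$. ∎

**Proof of Theorem 2.** Let
$$d'=\min\{d,T\},\qquad n=\min\{k-4,\lfloor T/d'\rfloor\},\qquad m=\lfloor T/(d'n)\rfloor.$$
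Run the adversary of Lemma 1 in $d'$ blocks, one after another, with fresh randomness and fresh counters. The lemma applies to each block conditionally on the earlier ones. Condition (4.1) does not link different blocks, so the $d'$ hypotheses combine into one member of $\mathcal H$. By Claim 1 and $m\ge T/(2d'n)$,
$$\mathrm R^{\mathrm{ad}}(T,\mathcal H)\ge\frac{d'n\sqrt m}{19200}\ge\frac{\sqrt{d'nT/2}}{19200}.$$
If $n=\lfloor T/d'\rfloor$, then $d'n\ge T/2$. Otherwise $d'=d$ and $d'n=d(k-4)\ge dk/5$. The theorem follows because $19200\sqrt{10}<10^5$. ∎

**Corollary 1.** *There is a class $\mathcal H$ over countable $\mathcal X$ and $\mathcal Y$ that is learnable with one mistake in the realizable mistake-known model and satisfies, for all $T$,*
$$\mathrm R^{\mathrm{ob}}(T,\mathcal H)=O(T^{2/3}),\qquad\mathrm R^{\mathrm{ad}}(T,\mathcal H)\ge T/19200.$$

*Proof.* Take the class (4.1) with one block and with $\mathbb N$ as the set of keys and tags. It has a $1$-rule, so Proposition 2 applies. The proof of Lemma 1 applies unchanged with $n=T$ and $m=1$. ∎

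## 5 Agnostic Online Learning of Finite Classes

Theorem 1 rules out a sublinear bound on $\mathrm R^{\mathrm{ad}}$ in terms of any of the first three quantities in the chain $\mathrm{LDS}\le\mathrm{LDK}\le\mathrm{LDU}\le\log_2|\mathcal H|$ alone. We now show that the fourth is enough.

### 5.1 A Regret Bound for Any Number of Labels

**Theorem 3.** *Every finite class with $|\mathcal H|\ge2$ satisfies*
$$\mathrm R^{\mathrm{ob}}(T,\mathcal H)\le\mathrm R^{\mathrm{ad}}(T,\mathcal H)\le5\sqrt{T\ln|\mathcal H|}.$$

A learner that samples from a distribution $\pi$ tests $h$ with probability $\pi(h(x_t))$. The usual protection for a rarely tested hypothesis is a bonus proportional to $1/\pi(h(x_t))$, and the weighted average of these bonuses can be as large as $|\mathcal Y|$. However, a hypothesis that omits $y_t$ is certainly wrong and needs no bonus. We choose $\pi$ so that the remaining bonuses are small in total, whichever label is revealed.

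**Algorithm 1 (Log-Optimal Weighted Sampling).** The input is $\eta\in(0,1]$. Set $w_1(h)=1$ for all $h\in\mathcal H$. For $t=1,\dots,T$:

1. Receive $x_t$ and let $\mathcal H_t=\{h:h(x_t)\ne\emptyset\}$.
2. Choose a distribution $\pi_t$ on $\mathcal Y$ that maximizes $\sum_{h\in\mathcal H_t}w_t(h)\ln\pi(h(x_t))$.
3. Predict $\hat y_t\sim\pi_t$, and receive $y_t$ and $r_t$.
4. Set $w_{t+1}(h)=w_t(h)\phi_t(h)$, where $\phi_t(h)=1$ for $h\notin\mathcal H_t$, and otherwise
$$\phi_t(h)=1+\frac{\eta\,r_t\,\mathbb 1[\hat y_t\in h(x_t)]+\eta^2\,\mathbb 1[y_t\in h(x_t)]}{\pi_t(h(x_t))}.$$

A maximizer exists by compactness. Since all weights are positive, it has $\pi_t(h(x_t))>0$ for every $h\in\mathcal H_t$. Write $W_t=\sum_hw_t(h)$.

**Lemma 2.** *For every $a\in\mathcal Y$,*
$$\sum_{h:\,a\in h(x_t)}\frac{w_t(h)}{\pi_t(h(x_t))}\le W_t.$$

*Proof.* The derivative of the objective along $(1-\lambda)\pi_t+\lambda\delta_a$ at $\lambda=0$ is
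$$\sum_{h\in\mathcal H_t}w_t(h)\left(\frac{\mathbb 1[a\in h(x_t)]}{\pi_t(h(x_t))}-1\right).$$
By optimality it is at most zero. ∎

**Proof of Theorem 3.** Let $N=|\mathcal H|$. Applying Lemma 2 to $a=\hat y_t$ and to $a=y_t$ gives
$$W_{t+1}\le W_t(1+\eta r_t+\eta^2)\le W_t(1+\eta)^{r_t}e^{\eta^2}.$$
Consequently,
$$\ln W_{T+1}\le\ln N+\mathrm{sc}(\mathcal A)\ln(1+\eta)+\eta^2T.\tag{5.1}$$

Next, condition on the past and on $(x_t,y_t,S_t)$. Suppose that $h(x_t)=S_t$, and let $q=\pi_t(S_t)$. With probability $q$ we have $\phi_t(h)\ge1+\eta/q$. Otherwise $\phi_t(h)=1+\eta^2/q$, because $y_t\in h(x_t)$. Using $\eta^2\le\eta$ and then $q\le1$,
$$1-\mathbb E\frac1{\phi_t(h)}\ge\frac{q\eta}{q+\eta}+\frac{(1-q)\eta^2}{q+\eta^2}\ge\eta\Big(1-\frac{q\eta}{q+\eta}\Big)\ge\frac\eta{1+\eta}.$$
Thus $\mathbb E[(1+\eta)/\phi_t(h)]\le1$ when $h(x_t)=S_t$. In all other rounds $1/\phi_t(h)\le1$. By the tower rule, the variable
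$$M(h)=\frac{(1+\eta)^{\mathrm{sc}(h)}}{w_{T+1}(h)}$$
has expectation at most $1$ for each $h$. Jensen's inequality then gives $\mathbb E\max_h\ln M(h)\le\ln\mathbb E\sum_hM(h)\le\ln N$.

Since $w_{T+1}(h)\le W_{T+1}$, combining this with (5.1) yields
$$\mathbb E\Big[\max_h\mathrm{sc}(h)-\mathrm{sc}(\mathcal A)\Big]\le\frac{2\ln N+\eta^2T}{\ln(1+\eta)}.$$
If $T\ge2\ln N$, take $\eta=\sqrt{2\ln N/T}$ and use $\ln(1+\eta)\ge\eta\ln2$. The resulting constant is $2\sqrt2/\ln2<5$. If $T<2\ln N$, the regret is at most $T\le\sqrt{2T\ln N}$. ∎

### 5.2 A Lower Bound at Dimension One

The rate in Theorem 3 is optimal for the single-label class of all binary functions on $n\le T$ points [BPS09], but that class has dimension $n$. One might hope that a small dimension reduces the role of $|\mathcal H|$ to an additive term, as in $\tilde O(\sqrt{\mathrm{LDK}(\mathcal H)T}+\log|\mathcal H|)$. The next theorem excludes this for adaptive adversaries.

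**Theorem 4.** *For all integers $n\ge1$ and $T\ge96n$ there is a class with $\mathrm{LDK}(\mathcal H)\le1$ and $|\mathcal H|\le(2T/n)^n$ such that*
$$\frac{\sqrt{nT}}{60}\le\mathrm R^{\mathrm{ad}}(T,\mathcal H)\le5\sqrt{nT\ln(2T/n)}.$$

Here only a few tags have good keys, which keeps the class small. The learner can look for them only by leaving the default label, and each attempt costs a constant.

*Proof.* The upper bound follows from Theorem 3. For the lower bound, let $m=\lfloor\sqrt{T/(96n)}\rfloor$, $L=96m$ and $V=[n]\times[L]$. We view $V$ as $n$ groups of $L$ tags.

**The class.** The labels are $\bot$, the keys $V$, and a set $J$ of four decoys. The instances are the pairs $(v,R)$ with $v\in V$ and $R\subseteq V$. For every $G\subseteq V$ with exactly one element in each group, and every $I\subseteq G$, define
$$h_{G,I}(v,R)=I\cup(G\setminus R)\cup\begin{cases}J&\text{if }v\in I,\\ \{\bot\}&\text{otherwise.}\end{cases}$$
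There are at most $(2L)^n\le(192m^2)^n\le(2T/n)^n$ hypotheses. If $\bot$ is wrong at $(v,R)$, then $v\in I$ and the key $v$ is correct everywhere. So the class has a $1$-rule.

**The adversary.** Draw $G$ uniformly. Play $\tau=nLm\le T$ rounds along a fixed sequence $v_1,\dots,v_\tau$ that contains each tag $m$ times. A prediction $\hat y_t\ne\bot$ *touches* $v_t$, and if it is a key, it also touches $\hat y_t$. Let $R_t$ be the set of tags touched before round $t$, and set $x_t=(v_t,R_t)$.

Independently in each round, let $y_t=\bot$ with probability $1/3$, and otherwise draw $y_t$ uniformly from $J$. Set
$$S_t=\begin{cases}(G\setminus R_t)\cup\{\bot\}&\text{if }y_t=\bot,\\ (G\setminus R_t)\cup J&\text{if }y_t\in J\text{ and }v_t\in G\setminus R_t,\\ \{y_t\}&\text{otherwise.}\end{cases}$$
Let $Q$ count the predictions other than $\bot$, and let $U=|G\cap R_{\tau+1}|$.

**Few good tags are touched.** We have $\bot\in S_t$ exactly when $y_t=\bot$. Hence, given the learner's seed and the labels $y_t$, the transcript depends on $G$ only through the membership of touched tags. The touched tags therefore form an adaptive sequence of membership queries to $G$.

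Fix a group, and let $q$ be the number of its tags that are touched. Each of the first $L/2$ distinct queries to this group finds its element of $G$ with conditional probability at most $2/L$. That element is thus touched with probability at most
$$\frac{2\,\mathbb Eq}L+\Pr[q>L/2]\le\frac{4\,\mathbb Eq}L.$$
At most $2Q$ tags are touched in total, so
$$\mathbb EU\le\frac{8\,\mathbb EQ}L=\frac{\mathbb EQ}{12m}.\tag{5.2}$$

**The best hypothesis.** Let $I=G\setminus R_{\tau+1}$, so that $I\subseteq G\setminus R_t$ for every $t$. The hypothesis $h_{G,I}$ is correct when $v_t\notin I$ and $y_t=\bot$, and also when $v_t\in I$ and $y_t\in J$. Define
$$D_v=\sum_{t:\,v_t=v}\big(\mathbb 1[y_t\in J]-\mathbb 1[y_t=\bot]\big).$$
Then $D_v\le m$, and so
$$\mathrm{sc}(h_{G,I})\ge\sum_t\mathbb 1[y_t=\bot]+\sum_{v\in G}D_v-mU.$$
The variables $D_v$ have mean $m/3$ and are independent of $G$. Therefore
$$\mathbb E\,\mathrm{sc}(h_{G,I})\ge\frac\tau3+\frac{nm}3-m\,\mathbb EU.$$

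**The learner.** A prediction of $\bot$ is correct with probability $1/3$. Any other prediction equals $y_t$ with probability at most $1/6$. If it is correct without being equal to $y_t$, it touches a new element of $G$. Hence
$$\mathbb E\,\mathrm{sc}(\mathcal A)\le\frac\tau3-\frac{\mathbb EQ}6+\mathbb EU.$$

By (5.2), the regret over these $\tau$ rounds is at least
$$\frac{nm}3+\frac{\mathbb EQ}6-(m+1)\,\mathbb EU\ge\frac{nm}3\ge\frac{\sqrt{nT}}{60},$$
where the last step uses $m\ge\frac12\sqrt{T/(96n)}$. Claim 1 extends the bound to $T$ rounds. ∎

## 6 Conclusion

Against adaptive adversaries, the mistake-known bound of [PMB26] is optimal up to a factor $\sqrt{\log T}$, and with infinitely many labels, realizable learnability does not imply agnostic learnability. For finite classes the dependence on the label set disappears. The term $\log|\mathcal H|$ that takes its place cannot be replaced by any of the three realizable dimensions.

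We have not closed the logarithmic gaps between our upper and lower bounds. It also remains open to characterize the infinite classes that have sublinear adaptive regret over infinite label sets.

## A Missing Proofs from Section 3

Both proofs use the experts of [PMB26], which follow [HMR+23]. Given a $d$-rule $F$ and a set $I\subseteq[T]$ with $|I|\le d$, the expert $E_I$ predicts $F((x_s,y_s)_{s\in I,\,s<t},\,x_t)$ in round $t$.

### A.1 Proof of Proposition 1: Adaptive Upper Bound

There are $n\le(eT/d)^d$ experts. For any realized sequence, run the rule on the rounds where a best hypothesis is correct, and let $I$ be the set of its mistakes. Then $|I|\le d$, and $E_I$ is correct at least $\max_h\mathrm{sc}(h)-d$ times. It suffices to compete with the best expert, which we do by implicit exploration [Neu15].

Let $k=|\mathcal Y|$, $\gamma>0$ and $\ell_t(a)=\mathbb 1[a\notin S_t]$. Let $p_t$ be the law of the prediction, and set
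$$\hat\ell_t(a)=\frac{\ell_t(a)\,\mathbb 1[\hat y_t=a]}{p_t(a)+\gamma}.$$
The learner follows an expert drawn by exponential weights with rate $\gamma$ on these estimated losses. Write $L_E$ and $\hat L_E$ for the total true and estimated losses of expert $E$. The standard inequality for nonnegative losses is
$$\sum_t\langle p_t,\hat\ell_t\rangle\le\min_E\hat L_E+\frac{\ln n}\gamma+\frac\gamma2\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle.$$
Conditionally on the past and on the adversary's move,
$$\mathbb E\langle p_t,\hat\ell_t\rangle\ge\langle p_t,\ell_t\rangle-\gamma k,\qquad\mathbb E\langle p_t,\hat\ell_t^{\,2}\rangle\le k,\qquad\mathbb Ee^{\gamma\hat\ell_t(a)}\le e^{\gamma\ell_t(a)}.$$
The last inequality follows from $e^{\gamma/(p+\gamma)}\le1+\gamma/p$. It implies $\mathbb Ee^{\gamma(\hat L_E-L_E)}\le1$ for each $E$, and hence $\mathbb E\max_E(\hat L_E-L_E)\le(\ln n)/\gamma$.

The expected regret to the best expert is thus at most $2(\ln n)/\gamma+\frac32\gamma kT$. For the best $\gamma$ this equals $2\sqrt{3kT\ln n}$. ∎

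### A.2 Proof of Proposition 2: Oblivious Upper Bound

Put each round in a set $Q$ independently with probability $q=T^{-2/3}$. Treat $E_\emptyset$ and the experts $E_{\{s\}}$, $s\in Q$, as the arms of a bandit problem. The algorithm of [AB09] has expected regret $O(\sqrt{KT})$ with $K$ arms on every fixed sequence of losses in $[0,1]$. By Jensen's inequality, our expected regret to the best of these experts is $O(\sqrt{(1+qT)T})=O(T^{2/3})$.

Fix the sequence and a best hypothesis $h$. Let $D$ be the set of rounds in which $h$ is correct and $E_\emptyset$ is wrong. If $D\cap Q$ is empty, choose $E_\emptyset$. Otherwise choose $E_{\{s\}}$ with $s=\min(D\cap Q)$. Since $F$ is a $1$-rule, this expert is correct in every round after $s$ in which $h$ is correct.

Among the rounds where $h$ is correct, the chosen expert therefore errs only on the elements of $D$ up to the first one in $Q$, or on all of $D$ if there is none. The adversary is oblivious, so $D$ does not depend on $Q$, and the expected number of these errors is at most $1/q=T^{2/3}$. ∎
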